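\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Block-Toeplitz Representation of Real Polynomial Gram Matrices:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive semidefinite polynomial matrix on the real line factors as
$G(t)=X(t)^HX(t)$. When $G$ is real and attains its maximal rank at $t=0$,
Tabaghi and Dokmani\'c describe the suitably normalized factors $X$ by a
block-Toeplitz system with symmetric blocks. We derive this description
without induction, from a single division of the imaginary part of $X$ by
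its real part. Their theorem also asserts that the solutions of the system
are in bijection with the matrices $G$. That assertion is false as stated,
already for $G(t)=1+t^2$. We prove that the solutions are in bijection with
the normalized factors, and that the bijection with the matrices $G$ holds
once the factor is required to be outer and its value at $0$ is chosen
canonically.
\end{abstract}

\section{Introduction}

Matrix spectral factorization goes back to the prediction theory of Wiener
and Masani \cite{WM}. For polynomial matrices, an elementary proof of
existence and uniqueness in the full-rank case is given in \cite{E}, and the
rank-deficient case on the unit circle is treated in \cite{EL}. Uniqueness
in these results concerns \emph{outer} factors, which keep full rank in a
disk or a half-plane; the other factors are studied in \cite{ESS}.
Factorizations with real coefficients are investigated in \cite{HS,GW}.
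Motivated by the localization of moving points \cite{TDV}, Tabaghi and
Dokmani\'c \cite[Theorem~1]{TD} encoded the complex factors of a real
polynomial Gramian, of maximal rank at $t=0$, by a bilinear block-Toeplitz
system. Their proof, the only one we know, runs two inductions over the
coefficients, rearranging double sums and solving a matrix equation at each
step.

In this paper, we replace both inductions by one observation. Write a factor
as $X=R+iQ$. The two block equations of \cite{TD} are the lower and upper
coefficients of the single congruence
\[
   Q(t)\equiv W(t)R(t) \pmod{t^{2P+1}},
\]
where $P$ bounds the degree of $X$. If $R(0)$ has full row rank, we can solve
for $W$ by dividing by $R$, and the quotient is symmetric because $X^HX$ is
real.

One part of \cite[Theorem~1]{TD} cannot be proved, because it is false: a
Gramian does not in general determine its solution of the system. We give a
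counterexample, prove the corrected bijection, and show exactly when the
restriction to outer factors is needed. The existence of the representation,
its uniqueness for a given factor, and the fact that every solution yields a
real Gramian are all proved with no added hypothesis.

The division is a classical device. A matrix fraction $QR^{-1}$ is symmetric
exactly when $R^TQ=Q^TR$, and symmetric fractions are studied through their
series coefficients in, for example, \cite{BA}. For constant rectangular
matrices the same equation is solved in \cite{B} and \cite[Lemma~3]{TD}. Our
contribution to the proof is to solve it once for whole polynomials. No
result of \cite{TD} is used.

\subsection{Notation}

We fix integers $1\le d\le N$ and $P\ge1$, and write $\C_+$ for the open
upper half-plane. For a rational matrix $F$ we put $F^*(z)=F(\bar z)^H$, so
that $F^*(t)=F(t)^H$ for real $t$. The sign $\equiv$ denotes entrywise
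congruence modulo $t^{2P+1}$. As in \cite{TD}, $\mathcal G$ is the set of
$G\in\R^{N\times N}[t]$ of degree at most $2P$ that are positive
semidefinite on $\R$ and satisfy
\[
   \max_{t\in\R}\rank G(t)=\rank G(0)=d,
\]
and $\mathcal X_0$ is the set of real $d\times N$ matrices whose rows are
nonzero, mutually orthogonal, and have a positive first nonzero entry.

\section{Existence and uniqueness of spectral factorization}
\label{sec:facts}

A \emph{spectral factor} of $G\in\mathcal G$ is any $X\in\C^{d\times N}[t]$
with $X^*X=G$. We call $X$ \emph{outer} if $\rank X(z)=d$ for all
$z\in\C_+$. The following facts are standard. Since \cite{E} assumes full
rank and \cite{EL} works on the circle, we include their proofs in
Appendix~\ref{app:facts}.

\begin{itemize}
\item Fact 1: Every spectral factor of $G\in\mathcal G$ has degree at most $P$.
\item Fact 2: Every $G\in\mathcal G$ has an outer spectral factor $X$.
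\item Fact 3: The outer spectral factors of $G$ are the matrices $UX$ with
$U$ constant and unitary.
\item Fact 4: If $A,B\in\C^{d\times N}$ have rank $d$ and $A^HA=B^HB$, then
$B=UA$ for exactly one unitary $U$.
\end{itemize}

\subsection{Differences between outer and arbitrary factors}
\label{sec:differences}

Fact 3 is stated in \cite{TD} without the word ``outer'', and then it fails.
The polynomials $1-it$ and $1+it$ are both spectral factors of $1+t^2$, and
their ratio is not constant. Only the first is outer.

A second ambiguity concerns constant matrices. If $B$ is real, positive
semidefinite and of rank $d$, the equation $R_0^TR_0=B$ has several solutions
in $\mathcal X_0$ when $d\ge2$, since rows can be permuted. To single one
out, consider all real $d\times N$ solutions with orthogonal rows. They form
a compact set, which is nonempty by the eigendecomposition of $B$. Let
$\rho(B)$ be its lexicographically largest element, with entries read row by
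row. Its rows are nonzero because $\rank B=d$, and negating a row gives
another solution, so $\rho(B)\in\mathcal X_0$.

\section{Main results}

Let $\mathcal A$ be the set of all spectral factors $X$ of elements of
$\mathcal G$ such that $X(0)\in\mathcal X_0$. We first select one such factor
for each Gramian.

\begin{lemma}\label{lem:outer}
Let $G\in\mathcal G$, and let $R_0\in\mathcal X_0$ satisfy $R_0^TR_0=G(0)$.
Then $G$ has exactly one outer spectral factor with value $R_0$ at $t=0$.
\end{lemma}

\begin{proof}
By Facts 2 and 3, the outer factors are the unitary multiples $UX$ of one of
them. By Fact 4, exactly one $U$ gives $UX(0)=R_0$.
\end{proof}

Following \cite{TD}, let $\mathcal H$ be the set of tuples
$h=(\{W_k\}_{k=1}^{2P},\{R_p\}_{p=0}^{P})$, with $W_k\in\R^{d\times d}$
symmetric, $R_p\in\R^{d\times N}$ and $R_0\in\mathcal X_0$, such that
\begin{equation}\label{eq:kernel}
\begin{bmatrix}
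W_{P+1}&W_P&\cdots&W_1\\
W_{P+2}&W_{P+1}&\cdots&W_2\\
\vdots&\vdots&&\vdots\\
W_{2P}&W_{2P-1}&\cdots&W_P
\end{bmatrix}
\begin{bmatrix}R_0\\R_1\\\vdots\\R_P\end{bmatrix}=0 .
\end{equation}
Each $h\in\mathcal H$ generates a polynomial matrix
$X_h(t)=\sum_{p=0}^PA_pt^p$ through
\begin{equation}\label{eq:coeffs}
\begin{bmatrix}A_0\\A_1\\\vdots\\A_P\end{bmatrix}=
\begin{bmatrix}
I&0&\cdots&0\\
iW_1&I&\cdots&0\\
\vdots&\ddots&\ddots&\vdots\\
iW_P&\cdots&iW_1&I
\end{bmatrix}
\begin{bmatrix}R_0\\R_1\\\vdots\\R_P\end{bmatrix}.
\end{equation}
We put $\psi(h)=X_h^*X_h$ and
\[
  \mathcal H_+=\{h\in\mathcal H:\ X_h\text{ is outer and }
  R_0=\rho(R_0^TR_0)\}.
\]
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] The map $h\mapsto X_h$ is a bijection from $\mathcal H$ onto
$\mathcal A$. That is, for every $G\in\mathcal G$ and every spectral factor
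$\sum_pA_pt^p$ of $G$ with $A_0\in\mathcal X_0$, there are unique real $R_p$
and real symmetric $W_k$ satisfying \eqref{eq:kernel} and \eqref{eq:coeffs},
and every element of $\mathcal H$ arises in this way.
\item[(b)] The map $\psi$ sends $\mathcal H$ onto $\mathcal G$, and restricts
to a bijection from $\mathcal H_+$ onto $\mathcal G$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:false}
The statement in \cite{TD} is Theorem~\ref{thm:main} with $\mathcal H$ in
place of $\mathcal H_+$. For a counterexample to it, take $d=N=P=1$ and
\[
   R_0=1,\qquad R_1=0,\qquad W_1=\pm1,\qquad W_2=0 .
\]
Both tuples satisfy \eqref{eq:kernel}, which reads $W_2R_0+W_1R_1=0$. They
generate $1\pm it$, so both represent $G(t)=1+t^2$. Hence no rule for
assigning a representation to each Gramian can be a bijection onto
$\mathcal H$. For general $d$, $N$ and $P$, the same happens with
$R_0=[\,I\ \ 0\,]$, $W_1=\pm\operatorname{diag}(1,0,\dots,0)$ and all other
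blocks zero.
\end{remark}

\section{Gramians with a unique representation}

The ambiguity in $R_0$ is only a matter of normalization. Once $R_0$ is
fixed, we can say exactly when the restriction to outer factors may be
dropped.

\begin{proposition}\label{prop:unique}
Let $G$ and $R_0$ be as in Lemma~\ref{lem:outer}. There is exactly one
$h\in\mathcal H$ with this $R_0$ and with $\psi(h)=G$ if and only if
$\rank G(z)=d$ for all $z\in\C\setminus\R$. In that case $X_h$ is real.
\end{proposition}

\begin{proof}
Under the rank condition, $G(z)=X^*(z)X(z)$ forces every spectral factor $X$
to be outer, so Lemma~\ref{lem:outer} and Theorem~\ref{thm:main}(a) give
exactly one $h$. Conversely, suppose that $h$ is unique. By the same two
results, $X_h$ is outer. Negating every $W_k$ preserves \eqref{eq:kernel} and
conjugates the coefficients of $X_h$, which leaves the real matrix $G$
unchanged. So all $W_k$ vanish and $X_h$ is real. Then $X_h(z)$ has rank $d$
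in the lower half-plane as well, and $G(z)=X_h(z)^TX_h(z)$, a surjection onto
$\C^d$ followed by an injection, has rank $d$ for all non-real $z$.
\end{proof}

In particular, every $G\in\mathcal G$ without a real spectral factor has at
least two representations in $\mathcal H$.

\section{Conclusion}

The block-Toeplitz system of \cite{TD} lists the coefficients of one
congruence, $Q\equiv WR$, and the matrices $W_k$ are the first Taylor
coefficients of the quotient of $Q$ by $R$. The system parametrizes all
normalized spectral factors of the Gramians in $\mathcal G$. The Gramians
themselves are parametrized by the subset $\mathcal H_+$.

\appendix

\section{Key technical lemma}

\begin{lemma}\label{lem:key}
Let $R,Q\in\R^{d\times N}[t]$ have degree at most $P$, with $\rank R(0)=d$.
Then $R^TQ=Q^TR$ if and only if $Q\equiv WR$ for a symmetric
$W\in\R^{d\times d}[t]$ of degree at most $2P$. Such a $W$ is unique, and
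$W(0)=0$ if $Q(0)=0$.
\end{lemma}

\begin{proof}
Since $RR^T$ is invertible at $t=0$, the matrix $S=R^T(RR^T)^{-1}$ is a real
power series in $t$, and $RS=I$. If $R^TQ=Q^TR$, then $V=QS$ satisfies
\[
   V^TR=S^TQ^TR=S^TR^TQ=Q .
\]
Multiplying by $S$ on the right gives $V^T=V$. Thus $Q=VR$, and we take for
$W$ the truncation of $V$ at degree $2P$.

Conversely, if $Q\equiv WR$ with $W$ symmetric, then
$R^TQ-Q^TR\equiv R^T(W-W^T)R=0$. The left side has degree at most $2P$, so it
is zero. Finally, $W=WRS\equiv QS$ gives the last two claims.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(a) Write $X=R+iQ$ with $R=\sum_pR_pt^p$ and $Q$ real. Then
\[
   X^*X=R^TR+Q^TQ+i\,(R^TQ-Q^TR).
\]
Hence $X\in\mathcal A$ if and only if
\begin{equation}\label{eq:A}
   \deg X\le P,\qquad R_0\in\mathcal X_0,\qquad Q(0)=0,\qquad R^TQ=Q^TR .
\end{equation}
Indeed, these conditions are necessary by Fact 1. They are sufficient because
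they make $X^*X$ real of degree at most $2P$, and $X^*X$ is positive
semidefinite on $\R$ with rank at most $d$, while $R_0^TR_0$ has rank $d$.

Now let $\deg X\le P$ and $W=\sum_{k=1}^{2P}W_kt^k$, and compare coefficients
in $Q\equiv WR$. The coefficients of $t^0,\dots,t^P$ give the imaginary part
of \eqref{eq:coeffs}, whose real part just says that
$R_p=\operatorname{Re}A_p$. The coefficients of $t^{P+1},\dots,t^{2P}$, which
vanish in $Q$, give \eqref{eq:kernel}. By Lemma~\ref{lem:key}, therefore,
every $X_h$ satisfies \eqref{eq:A}, and every $X$ satisfying \eqref{eq:A} is
$X_h$ for exactly one $h\in\mathcal H$.

(b) By (a), $\psi$ maps $\mathcal H$ into $\mathcal G$, and the preimages in
$\mathcal H_+$ of a given $G\in\mathcal G$ correspond one-to-one to the outer
spectral factors of $G$ with value $\rho(G(0))$ at $t=0$. By
Lemma~\ref{lem:outer} there is exactly one. \qed

\section{Proofs of the standard facts}\label{app:facts}

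Nothing in this appendix is new: the arguments for Facts 2 and 3 are those
of \cite{E,EL}, written for rectangular factors on the line. We use that a
rational $d\times N$ matrix which is regular and of rank $d$ at a point $a$
has a rational right inverse regular at $a$, obtained by inverting a
$d\times d$ submatrix.

\paragraph{Fact 1.} If $X$ is rational and $X^*X=G$, then
$\sum_{j,k}|X_{jk}(t)|^2=\tr G(t)$ on $\R$. So $X$ has no real poles, and
$X(t)=O(|t|^P)$ at infinity.

\paragraph{Fact 2.} A nonzero diagonal entry $g$ of $G$ is nonnegative on
$\R$, so pairing its zeros and poles gives $g=f^*f$ with $f$ rational. Let
$x$ be the corresponding row of $G$ divided by $f$. Then $G-x^*x$ is the
Schur complement of $g$, bordered by zeros. It is rational, positive
semidefinite on $\R$ away from its poles, and of rank $d-1$ over $\C(t)$.
After $d$ such steps the rows $x$ form a rational $d\times N$ matrix $X$, of
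rank $d$ over $\C(t)$, with $X^*X=G$.

For $a\in\C_+$, the function $b_a(t)=(t-a)/(t-\bar a)$ satisfies
$b_a^*b_a=1$. Multiplying $X$ by finitely many such functions removes its
poles in $\C_+$. If now $\rank X(a)<d$ for some $a\in\C_+$, multiply $X$ on
the left by a constant unitary matrix so that its first row vanishes at $a$,
and divide that row by $b_a$. This preserves $X^*X$, creates no pole in
$\C_+$, and removes one of the finitely many zeros in $\C_+$ of a fixed
nonzero $d\times d$ minor. So we eventually reach an $X$ that is regular and
of rank $d$ throughout $\C_+$. For $a\in\C_+$, take a right inverse $S$ of
$X$ regular at $a$. Then $X^*=GS$ is regular at $a$, so $X$ is regular at
$\bar a$. Having no real poles either, $X$ is a polynomial.

\paragraph{Fact 3.} Unitary multiples of an outer factor are outer factors.
Conversely, let $X$ and $Y$ be outer factors of $G$, let $S$ be a rational
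right inverse of $X$, and put $U=YS$. We have $Y^*Y(I-SX)=X^*X(I-SX)=0$, and
$Y^*$ has a rational left inverse, so $Y=UX$. In particular, $U$ does not
depend on the choice of $S$. Also $U^*U=S^*X^*XS=I$. Since $S$ can be chosen
regular at any given point of $\C_+$, the matrix $U$ has no poles there. By
symmetry neither has $U^{-1}=U^*$, so $U$ has no poles in the lower
half-plane. Being unitary on $\R$, it has none on $\R$ or at infinity. Hence
$U$ is constant.

\paragraph{Fact 4.} We have $\|Av\|=\|Bv\|$ for all $v\in\C^N$, and $A$ maps
onto $\C^d$. So $Av\mapsto Bv$ is a well-defined linear isometry $U$ of
$\C^d$, and it is the only matrix with $UA=B$.

\begin{thebibliography}{10}

\bibitem{WM} N.~Wiener and P.~Masani, ``The prediction theory of multivariate
stochastic processes, I,'' \emph{Acta Math.}, vol.~98, pp.~111--150, 1957.

\bibitem{E} L.~Ephremidze, ``An elementary proof of the polynomial matrix
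spectral factorization theorem,'' \emph{Proc. Roy. Soc. Edinburgh Sect.~A},
vol.~144, no.~4, pp.~747--751, 2014.

\bibitem{EL} L.~Ephremidze and E.~Lagvilava, ``Spectral factorization of
rank-deficient polynomial matrix-functions,'' arXiv:1008.3122, 2010.

\bibitem{ESS} L.~Ephremidze, I.~Selesnick, and I.~Spitkovsky, ``On
non-optimal spectral factorizations,'' arXiv:1609.02058, 2016.

\bibitem{HS} C.~Hanselka and R.~Sinn, ``Positive semidefinite univariate
matrix polynomials,'' arXiv:1707.08261, 2017.

\bibitem{GW} S.~Gift and H.~J. Woerdeman, ``Real factorization of positive
semidefinite matrix polynomials,'' \emph{Linear Algebra Appl.}, vol.~683,
pp.~125--150, 2024.

\bibitem{TDV} P.~Tabaghi, I.~Dokmani\'c, and M.~Vetterli, ``Kinetic Euclidean
distance matrices,'' arXiv:1811.03193, 2018.

\bibitem{TD} P.~Tabaghi and I.~Dokmani\'c, ``Real polynomial Gram matrices
without real spectral factors,'' arXiv:1903.04085, 2019.

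\bibitem{BA} R.~R. Bitmead and B.~D.~O. Anderson, ``The matrix Cauchy index:
properties and applications,'' \emph{SIAM J. Appl. Math.}, vol.~33, no.~4,
pp.~655--672, 1977.

\bibitem{B} H.~Braden, ``The equations $A^TX\pm X^TA=B$,'' \emph{SIAM J.
Matrix Anal. Appl.}, vol.~20, no.~2, pp.~295--302, 1998.

\end{thebibliography}

\end{document}
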